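# How much memory does a sentence embedding need to match one bag-of-n-grams classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing shows that an untrained LSTM with memory about $k\log V$ can compete with linear classifiers on the Bag-of-n-Grams (BonG) vectors of $k$-word texts over $V$ words. We determine how far the memory can fall when the parameters may depend on the classifier.

Fix $n\ge3$, require normalized error $\epsilon$ on every text, and put $s=k/\epsilon^2$. For small $\epsilon$, $k\ge 2n$ and $V\ge s$, the worst-case memory is $\Theta(s^{1-1/n})$ for sums of element-wise products of word vectors. It is $\Theta(s^{2/3})$ for linear RNNs whose element-wise gates see only the current word. It is $\Theta(\sqrt s)$ for LSTMs with $C\log s$ bits of precision, where $C$ is a large constant. For bigrams all three answers are $\sqrt s$, up to a logarithmic factor in the LSTM lower bound. The upper bounds hold for every vocabulary size.

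The first two lower bounds allow arbitrary real parameters. They produce two classes of texts that BonG separates with a large margin but whose mean embeddings coincide.

## 1 Introduction

Linear classifiers over $n$-gram counts are a strong baseline in text classification. The paper *A sparse recovery view of sentence embeddings, bag of n-grams, and LSTMs* [1] explains why recurrent networks can compete with them. A sum of tensor products of random word vectors is a compressed BonG vector, and a simple LSTM can compute this sum. Theorem 2.1 of [1] states a memory bound of $O(k\log(V/k))$ at fixed accuracy.

That embedding retains enough information to serve all classifiers at once. A network built for one task needs less. This raises two questions. How much smaller can the memory be? And are products of word vectors still the right construction?

We answer both. At fixed accuracy, the memory of an LSTM falls from $k\log(V/k)$ to $\sqrt k$, and the vocabulary disappears from the bound. For bigrams, the product embeddings of [1] also achieve $\sqrt k$ with suitable word vectors. For longer $n$-grams they cannot, since their optimal dimension is $k^{1-1/n}$. Linear mixing of the state between words lowers the exponent to $2/3$ for all $n\ge3$, and no further. For $n\ge4$ the three architectures are therefore polynomially separated on the BonG baseline itself.

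These results concern representation. We call an embedding *trained* if its parameters may depend on the target classifier, and we make no claim about what gradient descent finds. Section 4 proves the bounds. Section 5 shows that if the text distribution is also known, LSTM memory $O(1/\epsilon)$ suffices for normalized root-mean-square error $\epsilon$.

## 2 The embeddings

Fix $n\ge2$. All implied constants depend only on $n$. A *text* is a sequence $w_1,\dots,w_\ell$ of words from $[V]$ with $n\le\ell\le k$. Its BonG vector $x\in\mathbb R^{[V]^n}$ counts its contiguous $n$-grams. A linear classifier is a tensor $\theta$ of the same shape. We treat one order $n$ at a time, since embeddings for different orders can be concatenated. The norm $\|\cdot\|$ is Euclidean, and $\odot$ is the element-wise product.

**Definition 2.1.** An embedding $h$ of texts in $\mathbb R^d$ *$\epsilon$-matches* $\theta$ if some affine readout $F$ satisfies, on every text,
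$$|F(h)-\langle\theta,x\rangle|\le\epsilon\|\theta\|\,\|x\|.$$

This is a guarantee in the style of compressed learning. For every distribution of labeled texts and every 1-Lipschitz loss, the expected loss of $F$ exceeds that of $\theta$ by at most $\epsilon\|\theta\|\,\mathbb E\|x\|$. We call $d$ the *memory* and consider three families.

**Product embeddings.** Given tables $v^1,\dots,v^n:[V]\to\mathbb R^d$, set
$$h=\sum_{t=1}^{\ell-n+1} v^1(w_t)\odot\cdots\odot v^n(w_{t+n-1}).$$
This family contains the unweighted tensor embedding of [1] and its sketches OP+sample and EMul. Conversely, each member consists of $d$ coordinates of a tensor embedding with $nd$-dimensional word vectors.

**Word-gated RNNs.** Given $d\times d$ matrices $P,Q$, tables $\gamma,\beta:[V]\to\mathbb R^d$ and an initial state, set
$$h_t=P\big(\gamma(w_t)\odot Qh_{t-1}\big)+\beta(w_t).$$
The embedding is the last state. This is a multiplicative RNN (Sutskever et al. 2011)[16] with identity activation.

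**LSTMs.** Starting from $h_0=c_0=0$, set
$$c_t=f_t\odot c_{t-1}+i_t\odot\tanh(a_t),\qquad h_t=o_t\odot\tanh(c_t).$$
The vector $a_t$ and the pre-activations of the sigmoid gates $i_t,f_t,o_t$ are the four blocks of $Uh_{t-1}+v(w_t)$, where $v(w)\in\mathbb R^{4d}$. The embedding is the last $h_t$. The LSTM has *precision* $b\ge1$ if all parameters, including word vectors and readout, are multiples of $2^{-b}$ in $[-2^b,2^b]$.

**Theorem 2.1 (Optimal memory of trained embeddings).** *For each $n\ge2$ there is $\epsilon_0>0$ such that the following holds. Let $k\ge2n$, $0<\epsilon\le\epsilon_0$ and $s=k/\epsilon^2$. The memory needed to $\epsilon$-match a unit vector $\theta$ is bounded as in the table.*

| Family | Sufficient for all $V$ and $\theta$ | Necessary for some $\theta$, if $V\ge s$ |
|---|---|---|
| Product embedding | $O(s^{1-1/n})$ | $\Omega(s^{1-1/n})$ |
| Word-gated RNN, $n\ge3$ | $O(s^{2/3})$ | $\Omega(s^{2/3})$ |
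| Word-gated RNN, $n=2$ | $O(\sqrt s)$ | $\Omega(\sqrt s)$ |
| LSTM, $n\ge3$ | $O(\sqrt s)$ at precision $O(\log s)$ | $\Omega(\sqrt s\min\{1,\frac{\log s}{b}\})$ at precision $b$ |
| LSTM, $n=2$ | $O(\sqrt s)$ at precision $O(\log s)$ | $\Omega(\sqrt s/b)$ at precision $b$ |

## 3 Related Work

The closest results are those of [1] and Arora et al. (2018)[4], which build on compressed learning (Calderbank et al. 2009)[8]. Their embeddings do not depend on the task, and their memory bounds are at least linear in $k$. For a fixed task with margin $\epsilon$, random projection uses about $\epsilon^{-2}$ dimensions (Arriaga and Vempala 1999)[5]. Trained products of word vectors are used in practice by Lei et al. (2015)[11] and Zhou et al. (2026)[21].

Entrywise low-rank approximation by random projection is studied for matrices in [15, 18], and for tensor trains by Budzinskiy (2024)[7]. For a $V\times V$ matrix of unit Frobenius norm, those results and a truncated SVD give error $O(\sqrt{\log V}/r)$ at rank $r$. Theorem 4.1 below gives the optimal dimension-free error $O(r^{-n/(2n-2)})$ for every order $n$. Related exponents arise for smooth functions in Bazarkhanov and Temlyakov (2015)[6]. Our truncation step is borrowed from Lyubarskii and Vershynin (2010)[13].

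Two-level lookup tables give square-root savings for simulating automata (Indyk 1995)[10] and for memorization (Yun et al. 2019)[20]. Our LSTM adapts this idea to score one $n$-gram per word with no delay. Svete and Cotterell (2023)[17] show that such savings can fail when the output is a whole next-word distribution.

Lizaire et al. (2024)[12] use the tensor rank of states on short inputs to separate multiplicative RNNs exactly. Our lower bounds must also handle approximation on long texts, where a network could correct earlier errors. We combine the counting method of Alon, Frankl and Rödl (1985)[3] with a convexity argument that rules this out.

**Tools recap.** The *rank* of a tensor is the least number of outer products of vectors that sum to it. We use three published facts.

**Fact 3.1 (Hypercontractivity [14, Theorem 9.21]).** *If $Y$ is a polynomial of degree at most $D$ in independent uniform signs and $a\ge2$, then $\mathbb E|Y|^a\le(a-1)^{aD/2}(\mathbb EY^2)^{a/2}$.*

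**Fact 3.2 (Sign patterns [19, 2]).** *Any $N$ real polynomials of degree at most $D$ in $p\le N$ variables take at most $(8eDN/p)^p$ sign patterns in $\{-,0,+\}^N$.*

**Fact 3.3 (Packing [9, Lemma 10.12]).** *For $N<M$, an $M$-element set has a family of at least $(M/4N)^{N/2}$ subsets of size $N$ whose pairwise intersections have size below $N/2$.*

We also use a sign sketch of strings of a fixed length $j\le n$. Take independent uniform vectors $\xi^i(w)\in\{\pm1\}^r$ and put
$$R(q)=\xi^1(q_1)\odot\cdots\odot\xi^j(q_j),\qquad \kappa(q,q')=\langle R(q),R(q')\rangle/r.$$
Then $\kappa(q,q)=1$. For fixed $q$, the products $R_i(q)R_i(q')$ with $i\le r$ and $q'\ne q$ are distinct nonconstant monomials of degree at most $2j$. Hence the variables $\kappa(q,q')$, $q'\ne q$, are centered and uncorrelated, with variance $1/r$.

## 4 Provable properties of trained embeddings

### 4.1 Connecting product embeddings and tensor rank

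Suppose $\theta$ is scaled so that $\|\theta\|^2=s$. Since $x$ is $k$-sparse, any tensor $L$ with $\|L-\theta\|_\infty\le1$ satisfies
$$|\langle L-\theta,x\rangle|\le\|x\|_1\le\sqrt k\,\|x\|=\epsilon\|\theta\|\,\|x\|.\tag{1}$$
If $L$ has rank $d$, its factors define a product embedding whose coordinates sum to $\langle L,x\rangle$. So we need an entrywise approximation of low rank.

**Theorem 4.1 (Dimension-free approximation).** *For every tensor $\theta$ of order $n\ge 2$ with $\|\theta\|^2\le s$, there is a tensor $L$ of rank $O(s^{1-1/n})$ with $\|L-\theta\|_\infty\le1$.*

*Proof.* Pad with zeros so that all modes are indexed by $[V]$. For $s\le1$ take $L=0$. For $s>1$ we first find $L$ of rank $O(s^{1-1/n})$ with
$$\sum_g\big(|L(g)-\theta(g)|-\tfrac12\big)_+^2\le s/16.\tag{2}$$

The *mass* of a word is the sum of $\theta(g)^2$ over the $n$-grams $g$ containing it. The masses total at most $ns$. Number the words by decreasing mass, so that word $w$ has mass at most $ns/w$.

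Let $m=\lceil s^{1/n}\rceil$. Words $w\le m$ have level $0$, and words with $2^{l-1}m<w\le2^lm$ have level $l\ge1$. A word of level $l\ge1$ has mass at most $2n\,2^{-l}s^{1-1/n}$.

Partition the $n$-grams into boxes. The first box is $[m]^n$. Box $(l,j)$ consists of the $n$-grams whose highest level is $l\ge1$ and is first attained at position $j$. Each box is a Cartesian product, so we may define $L$ on each box separately and add the ranks.

On $[m]^n$ put $L=\theta$, at a cost of rank at most $m^{n-1}$. On boxes with $2^l\ge8ns$ we have $|\theta(g)|\le\frac12$, and we put $L=0$.

In any other box $(l,j)$, write $g=(w,q)$, where $w$ is the $j$th word and $q$ lists the rest. Take a sign sketch with $r=\lceil C_0s^{1-1/n}2^{-l/2}\rceil$, for a constant $C_0\ge1$, and set
$$L(w,q)=\sum_{q'}\theta(w,q')\,\kappa(q,q'),$$
summing within the box. Each coordinate of the sketch contributes one outer product, so the rank is at most $r$. The total rank over all boxes is $O(C_0s^{1-1/n}+\log(8ns))=O(C_0s^{1-1/n})$.

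The error $Y=L(w,q)-\theta(w,q)$ has
$$\mathbb EY^2\le \frac{\mathrm{mass}(w)}{r}\le\frac{2n}{C_0}\,2^{-l/2}.$$
Fact 3.1 with $a=4n+4$ gives
$$\mathbb E(|Y|-\tfrac12)_+^2\le2^{a-2}\,\mathbb E|Y|^a=O\big(2^{-(n+1)l}/C_0\big).$$
The box has at most $(2^lm)^n=O(2^{nl}s)$ entries. Summing over boxes, the left side of (2) has expectation $O(s/C_0)$. So (2) holds for some outcome once $C_0$ is large.

Now write $\theta-L=B+\theta'$, where $B$ is obtained by clipping the entries to $[-\frac12,\frac12]$. By (2), $\|2\theta'\|^2\le s/4$. If $L'$ approximates $2\theta'$ within $1$, then $L+L'/2$ approximates $\theta$ within $1$. The worst-case rank $\rho$ therefore obeys $\rho(s)\le O(s^{1-1/n})+\rho(s/4)$. Summing the geometric series proves the theorem. □

### 4.2 Mixing the state between words

A *chain of width $r$* is a tensor of the form
$$L(g)=u^TD_n(g_n)\,U_{n-1}\cdots D_2(g_2)\,U_1D_1(g_1)\mathbf 1,$$
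where all matrices are $r\times r$ and the $D_i(w)$ are diagonal. A word-gated RNN with memory $nr+1$ computes $\langle L,x\rangle$. It starts from zero and updates
$$y^1_t=D_1(w_t)\mathbf 1,\qquad y^i_t=D_i(w_t)U_{i-1}y^{i-1}_{t-1}\quad(2\le i\le n),\qquad z_t=z_{t-1}+u^Ty^n_{t-1}.$$
The readout is $z+u^Ty^n$. Sums of chains are computed by running these networks side by side.

A tensor of rank $r$ is a chain of width $r$ with all $U_i=I$. General matrices $U_i$ let us reduce every order to order three.

**Theorem 4.2.** *Let $n\ge3$, $s\ge1$ and $\|\theta\|^2\le s$. Then $\theta$ is entrywise within $1$ of a sum of $2n-1$ chains of width $O(s^{2/3})$.*

*Proof.* Set all entries of magnitude at most $\frac12$ to zero. The remaining entries involve a set $W$ of at most $4ns$ words. We split the truncated tensor into $2n-1$ pieces and approximate each within $1/(4n)$.

The mass of a prefix is the sum of $\theta(g)^2$ over the $n$-grams that start with it. The mass of a suffix is defined likewise. Call a prefix or suffix *heavy* if it is empty or has mass above $\sqrt s$, and *light* otherwise. There are at most $\sqrt s$ heavy prefixes, and at most $\sqrt s$ heavy suffixes, of each length.

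Every $n$-gram has at least one of the following forms.

- Type $A_j$, for $1\le j<n$: a light prefix $p$ of length $j$, then a light suffix $q$.
- Type $B_j$, for $1\le j\le n$: a heavy prefix $p$ of length $j-1$, one word $w$, then a heavy suffix $q$.

To see this, let $j-1$ be the length of the longest heavy proper prefix. If the suffix after position $j$ is heavy, the type is $B_j$. Otherwise $j<n$, the prefix of length $j$ is light, and the type is $A_j$. Assign each $n$-gram one of its types, and let $A_j,B_j$ denote the corresponding restrictions of $\theta$.

*The pieces $A_j$.* Take independent sign sketches $R,R'$ for prefixes and suffixes, with $r=\lceil C_0s^{2/3}\rceil$. Let $D_i(w)$ carry the sign vector of $w$ at position $i$ if $w\in W$, and let it be zero otherwise. Take $u=\mathbf 1$,
$$U_j=r^{-2}\sum_{p',q'}A_j(p',q')\,R'(q')R(p')^T,$$
and $U_i=I$ for $i\ne j$. The chain vanishes outside $W^n$, and on $W^n$ it equals
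$$\sum_{p',q'}A_j(p',q')\,\kappa(p,p')\,\kappa'(q,q').$$
The term $(p',q')=(p,q)$ is $A_j(p,q)$. The other terms are centered and uncorrelated.

Every row and column of the matrix $A_j$ has squared norm at most $\sqrt s$. So the error has variance at most
$$2\sqrt s/r+s/r^2\le3s^{-1/6}/C_0.$$
By Fact 3.1 with $a=12n$ and Markov's inequality, its magnitude exceeds $1/(4n)$ with probability $O(s^{-n}/C_0)$. A union bound over $W^n$ succeeds for a large constant $C_0$.

*The pieces $B_j$.* Regard $B_j$ as a tensor of order three in $(p,w,q)$. Theorem 4.1, applied to $4nB_j$, approximates it within $1/(4n)$ by
$$\sum_{i\le r}\alpha_i(p)\,\gamma_i(w)\,\zeta_i(q),\qquad r=O(s^{2/3}).$$
We build a chain that takes this value when $p$ and $q$ are heavy, and is zero otherwise.

Before position $j$, use one coordinate per heavy prefix $p$, with diagonal entries $\mathbb 1[w=p_i]$ in $D_i(w)$. This produces the indicator vector of the prefix that was read. Let $U_{j-1}$ have columns $\alpha(p)$, let $D_j(w)=\mathrm{diag}\,\gamma(w)$, and let $U_j$ have rows $\zeta(q)^T$. After position $j$, use one coordinate per heavy suffix and test its words in the same way.

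Take all other $U_i=I$ and $u=\mathbf 1$, padding with zeros to a common width. If $p$ or $q$ is empty, absorb its constant factor into $\gamma$. The width is $O(r+\sqrt s)=O(s^{2/3})$. □

### 4.3 Using gates that read the state

**Lemma 4.3 (Lookup without delay).** *Suppose $\theta$ has at most $N\ge1$ nonzero entries, and let $S\ge\max\{2,N,k,\|\theta\|_\infty\}$. Some LSTM with memory $O(\sqrt N)$ and precision $O(\log S)$ computes $\langle\theta,x\rangle$ within $1/S$ on every text.*

*Proof.* Give the words occurring in the support of $\theta$ the digits $1,\dots,M-1$, where $M\le nN+1$. All other words, and positions before the text, get digit $0$. Identify strings with base-$M$ integers. Let $p_t$ and $z_t$ encode the last $n-1$ and the last $n$ words at time $t$.

Call a prefix of length $n-1$ *frequent* if it begins more than $\sqrt N$ of the $n$-grams in the support. There are at most $\sqrt N$ frequent prefixes. Sort the other prefixes of the support and group them greedily, closing a group once it covers at least $\sqrt N$ of these $n$-grams. This gives at most $\sqrt N+1$ groups, each covering at most $2\sqrt N$ of them. The groups span disjoint intervals of positive integers. Each frequent prefix gets its own one-point interval.

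Let $\lambda>0$ be small and $\Lambda=8\log(1/\lambda)$. A gate is *open* or *closed* if its pre-activation is $\Lambda$ or $-\Lambda$. It *tests* $y\ge0$, for an integer $y$, if its pre-activation is $\Lambda(y+\frac12)$. If $y$ is read with error at most $\frac14$, the gate is within $\lambda^2$ of the truth value. We use three kinds of cells.

1. *Registers.* These $n-1$ cells have $f$ closed and $i,o$ open. In the first, $a_t$ is $\lambda$ times the current digit. In each later one, $a_t$ is the previous output of the register before it. They store the last $n-1$ digits, scaled by $\lambda$. So gates at time $t$ can read $p_t$ and $z_t$ linearly from $h_{t-1}$ and the current word.

2. *Interval cells.* For each interval $I$, one cell has $f$ closed and $a_t=\Lambda$. Its gate $i$ tests $p_t\ge\min I$, and its gate $o$ tests $p_t\le\max I$. Its intended output is $\tanh(1)\,\mathbb 1[p_t\in I]$, which is also correct at $t=0$.

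3. *Accumulators.* These have $f,o$ open and $a_t=\lambda T$ for some value $T$. They add $\lambda T$ to their content whenever the test in gate $i$ succeeds.

Each frequent prefix $p$ has one accumulator. It tests whether the interval cell of $p$ was on at time $t-1$, and it reads $T=\theta(p,w_t)$ from the word vector.

For $j\le2\sqrt N$, let $Z_j$ and $T_j$ be the code and weight of the $j$th $n$-gram of the group whose interval contains $p_{t-1}$. Both are zero if there is no such $n$-gram. They are linear functions of the intended outputs of the interval cells at time $t-1$.

Two accumulators with $T=T_j$ test $z_t\ge Z_j$ and $z_t\ge Z_j+1$. Their difference gains $\lambda T_j$ exactly when $z_t=Z_j$. Every occurrence of an $n$-gram in the support is thus counted once. In the absence of errors, a readout with weights $\pm1/\lambda$ gives $\langle\theta,x\rangle$.

To bound the errors, write $O^*(y)$ for a quantity of magnitude at most $yS^{O(1)}$. Since $\tanh y=y+O(|y|^3)$, the registers have error $O^*(\lambda^2)$. Hence $p_t$ and $z_t$ are read with error $O^*(\lambda)$. The interval cells then have error $O(\lambda^2)$, and $Z_j,T_j$ are read with error $O^*(\lambda^2)$.

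Over at most $k$ steps, each accumulator holds a value $O^*(\lambda)$ and incurs error $O^*(\lambda^2)$, including at its output. The readout error is therefore $O^*(\lambda)$. Taking $\lambda=S^{-C}$ with $C$ large validates all tests and makes this error at most $1/S$.

All parameters have magnitude $S^{O(1)}$. Since outputs lie in $[-1,1]$, rounding to precision $O(\log S)$ changes each pre-activation and the readout by at most $\lambda^2$. The estimates above absorb this change. □

### 4.4 Texts that the embedding cannot tell apart

Call a distribution on an $N$-element set *spread* if all its probabilities are at most $6/N$.

**Lemma 4.4.** *For each $\nu\ge2$ there is $c_0>0$ such that, for all large $m$ and $N=m^\nu$, some $\tau:[m]^\nu\to\{\pm1\}$ has the following properties.*

*(a) Every tensor $L$ of rank at most $c_0m^{\nu-1}$ has $\tau(g)L(g)\le0$ for at least $N/3$ entries $g$.*

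*(b) Let $\phi:[m]^\nu\to\mathbb R^d$, and suppose every affine function of $\phi$ has rank at most $c_0m^{\nu-1}$. Then there are spread distributions $\mu^\pm$, supported on $\{\tau=\pm1\}$, with $\mathbb E_{\mu^+}\phi=\mathbb E_{\mu^-}\phi$.*

*Proof.* (a) The entries of $L$ are polynomials of degree $\nu$ in at most $c_0\nu N$ variables. By Fact 3.2 they take at most $(8e/c_0)^{c_0\nu N}$ sign patterns. This is less than $e^{N/18}$ for small $c_0$. By Hoeffding's inequality, a uniformly random $\tau$ agrees with a fixed pattern on more than $2N/3$ entries with probability at most $e^{-N/18}$. A union bound gives (a).

(b) Taking $L\equiv\pm1$ in (a) shows that each sign class has at least $N/3$ entries. So each class supports a spread distribution. The two sets of achievable means are nonempty, compact and convex. If they were disjoint, some affine function $L$ of $\phi$ would have positive mean under every spread $\mu^+$ and negative mean under every spread $\mu^-$.

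Fewer than $N/6$ positive entries could then have $L\le0$, because otherwise the uniform distribution on them would be spread. Likewise, fewer than $N/6$ negative entries could have $L\ge0$. This contradicts (a). □

**Theorem 4.5 (Equal means).** *Assume the hypotheses of Theorem 2.1 and $V\ge s$. Let $\nu=n$ for product embeddings and $\nu=\min\{n,3\}$ for word-gated RNNs. There are $c=c(n)>0$ and $\theta\ne0$ with the following property. For every embedding in the family with $d\le cs^{1-1/\nu}$, there are text distributions $\mathcal D^+,\mathcal D^-$ such that:*

1. *the mean embeddings under $\mathcal D^+$ and $\mathcal D^-$ are equal;*
2. *$\mathbb E\|x\|^2\le2k$ under each distribution;*
3. *$\pm\langle\theta,x\rangle\ge2\epsilon\|\theta\|\sqrt k$ throughout the support of $\mathcal D^\pm$.*

*Proof.* Put $m=\lfloor(s/(64n^2))^{1/\nu}\rfloor$, $N=m^\nu$ and $K=\lfloor k/(2n)\rfloor\ge k/(4n)$. For small $\epsilon_0$, Lemma 4.4 applies and $N\ge6k$.

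For $g\in[m]^\nu$, the *block* $\bar g$ consists of $g$ followed by $n-\nu$ copies of a filler word. Set $\theta(\bar g)=\tau(g)$, and set $\theta=0$ elsewhere. We use texts
$$\bar g_1\,\sigma_1\,\bar g_2\,\sigma_2\cdots\bar g_K\,\sigma_K,$$
where each $\sigma_j$ is a fixed string of $n$ new separator words, none used twice. This requires $m+1+nK\le V$ words.

Every $n$-gram other than a block contains a separator, so it has weight zero and occurs once. Under $\mathcal D^\pm$ we will draw the $g_j$ independently from spread distributions $\mu_j^\pm$ on $\{\tau=\pm1\}$. Any such choice gives
$$\pm\langle\theta,x\rangle=K\ge2\epsilon\sqrt{Nk},\qquad \mathbb E\|x\|^2\le k+6K^2/N\le2k.$$
It remains to equalize the means. Choose $c$ so that $2nd\le c_0m^{\nu-1}$.

*Product embeddings.* No $n$-gram meets two blocks. Hence $h$ is a constant plus $\sum_j\phi_j(g_j)$, where $\phi_j$ sums over the at most $2n-1$ windows meeting block $j$. Each coordinate of each summand has rank at most one as a function of $g_j$. So affine functions of $\phi_j$ have rank at most $(2n-1)d+1\le2nd$. Lemma 4.4(b) supplies $\mu_j^\pm$.

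*Word-gated RNNs.* We choose the distributions from left to right. Suppose both have the same mean state $\bar h$ before block $j$, as they do for $j=1$. Let $\phi_j(g)$ be the state reached from $\bar h$ by reading $\bar g\sigma_j$. Reading a fixed string is an affine map of the state, and $g_j$ is independent of the past. So the next mean states are $\mathbb E_{\mu_j^\pm}\phi_j$.

Let $\nu=3$ and $g=(w,w',w'')$, and let $h(w)$ be the state reached from $\bar h$ after reading $w$. Any affine function of $\phi_j(g)$ has the form
$$\big\langle u(w''),\,P(\gamma(w')\odot Qh(w))+\beta(w')\big\rangle+u_0(w'').$$
This has rank at most $2d+1$. For $\nu=2$ the form is $\langle u(w'),h(w)\rangle+u_0(w')$, of rank at most $d+1$. In both cases Lemma 4.4(b) equalizes the next means, which completes the induction. □

Label texts from $\mathcal D^\pm$ by $y=\pm1$, with equal probabilities. Every affine readout then has $\mathbb E[yF]=0$. By Jensen's inequality, its hinge, logistic or squared loss is no better than that of the zero classifier, although $\theta$ classifies every such text correctly.

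### 4.5 Proving Theorem 2.1

*Proof.* **Upper bounds.** For product embeddings and word-gated RNNs, combine (1) with Theorems 4.1 and 4.2, and rescale the readout. For the word-gated RNN with $n=2$, view the tensor from Theorem 4.1 as a chain.

For LSTMs, delete the entries of the unit vector $\theta$ of magnitude at most $1/(2\sqrt s)$. At most $4s$ entries remain. Lemma 4.3 with $S=4s$ gives total error at most
$$\frac{\|x\|_1}{2\sqrt s}+\frac1{4s}\le\frac{\|x\|_1}{\sqrt s}\le\epsilon\|x\|.$$

**Lower bounds with real parameters.** Suppose an embedding as in Theorem 4.5 $\epsilon$-matched $\theta$. With the labels above,
$$2\epsilon\|\theta\|\sqrt k\le\mathbb E\big[y(\langle\theta,x\rangle-F)\big]\le\epsilon\|\theta\|\sqrt{2k},$$
which is impossible. Normalizing $\theta$ does not affect matching in these families.

**Lower bound for LSTMs.** Put $m=\lceil\sqrt s\rceil$, $N=\lfloor s/(256n^2)\rfloor$ and $K=\lfloor k/(2n)\rfloor$. For small $\epsilon_0$ we have $K\le N/2$ and $2m\le V$. Take disjoint sets $W,Z$ of $m$ words each. Fact 3.3 gives at least $(m^n/4N)^{N/2}$ sets $T\subset W^n$ of size $N$, with pairwise intersections below $N/2$. Let $\theta_T=\mathbf 1_T/\sqrt N$.

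We claim that one LSTM and readout cannot match both $\theta_T$ and $\theta_{T'}$ on texts over $W\cup Z$. Choose $K$ distinct blocks from $T\setminus T'$, and follow each by $n$ independent uniform words from $Z$.

Two equal $n$-grams in this text must start at the same offset modulo $2n$, since the pattern of $W$-words and $Z$-words determines the offset. Consider a window containing $i$ words from $Z$. At most $m^i$ of the blocks agree with its other $n-i$ words in the relevant positions. For each other window of this kind, the $Z$-words agree with probability $m^{-i}$.

Each window therefore has at most one duplicate in expectation, and some outcome has $\|x\|^2\le2k$. On that text,
$$\langle\theta_T-\theta_{T'},x\rangle=K/\sqrt N\ge4\epsilon\sqrt k>2\epsilon\|x\|,$$
which proves the claim.

Suppose every $\theta_T$ is matched with memory $d\le m$ and precision $b$. Restricted to $W\cup Z$, a network has $4d^2+8md+d+1\le14md$ parameters, each with at most $16^b$ values. Hence
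$$16^{14bmd}\ge(m^n/4N)^{N/2}.$$
The logarithm of the right side is $\Omega(s\log s)$ for $n\ge3$ and $\Omega(s)$ for $n=2$. Together with the alternative $d>m$, this gives both stated bounds. □

## 5 Using the text distribution

Definition 2.1 covers all texts, and the hard distributions in Theorem 4.5 depend on the embedding. If the distribution is fixed first, the LSTM's memory no longer depends on $k$. For $n\ge3$ it remains polynomially smaller than the memory the other two families require.

**Theorem 5.1 (A fixed distribution).** *Let $\epsilon$ be sufficiently small in terms of $n$. For a unit vector $\theta$ and a text distribution $\mathcal D$, require only*
$$\mathbb E_{\mathcal D}\big(F(h)-\langle\theta,x\rangle\big)^2\le\epsilon^2\,\mathbb E_{\mathcal D}\|x\|^2.$$
*An LSTM with memory $O(1/\epsilon)$ and precision $O(\log(k/\epsilon))$ always suffices. If $V\ge\epsilon^{-2}$, the worst-case memory is $\Omega(\epsilon^{-2+2/n})$ for product embeddings, $\Omega(\epsilon^{-4/3})$ for word-gated RNNs when $n\ge3$, and $\Omega(1/(\epsilon b))$ for LSTMs of precision $b$.*

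*Proof.* Delete the entries of $\theta$ of magnitude below $\epsilon/\sqrt k$, which changes scores by at most $\epsilon\|x\|$. Then apply Maurey's sampling argument. Keep each remaining entry independently with probability $\pi_g=\min\{1,\theta(g)^2/\epsilon^2\}$, and divide it by $\pi_g$.

The expected number of entries kept is at most $\epsilon^{-2}$. Each score is estimated without bias, with variance at most $\epsilon^2\|x\|^2$. By Markov's inequality, some outcome has at most $3\epsilon^{-2}$ entries and mean squared sampling error at most $3\epsilon^2\mathbb E_{\mathcal D}\|x\|^2$.

Its entries have magnitude at most $\sqrt k$, so Lemma 4.3 applies with $S=3k/\epsilon^2$. The total root-mean-square error is at most $4\epsilon(\mathbb E_{\mathcal D}\|x\|^2)^{1/2}$. Replacing $\epsilon$ by $\epsilon/4$ proves the upper bound.

For the lower bounds, take $\nu$ as in Theorem 4.5 and the largest $m$ with $N=m^\nu\le1/(4\epsilon^2)$. Let $\mathcal D$ be uniform on single blocks $\bar g$, and let $\theta(\bar g)=\tau(g)/\sqrt N$. As before, the readout has rank at most $2d+1$ in $g$. If $2d+1\le c_0m^{\nu-1}$, Lemma 4.4(a) gives mean squared error at least $1/(3N)>\epsilon^2$.

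For LSTMs take $\nu=2$. Networks with memory $d\le m$ give $e^{O(bmd)}$ sign patterns on the blocks. The union bound in Lemma 4.4(a) then yields a $\tau$ with the same error bound against all of them, unless $d=\Omega(m/b)$. □

## 6 Conclusion

For a single classifier at fixed accuracy, the memory bound of [1] improves from $k\log(V/k)$ to $\sqrt k$. For $n\ge3$ this is optimal among LSTMs of logarithmic precision. Product embeddings reach that rate for bigrams. On longer $n$-grams their exact exponent is $1-1/n$, and that of word-gated RNNs is $2/3$.

Our constants depend on $n$, and our LSTM lower bound depends on the precision. We leave open the memory of LSTMs with unrestricted real weights, the logarithmic gap for bigram LSTMs, and matching upper bounds for the other two families in Theorem 5.1.
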